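# On the Budgeted Maximum Coverage Problem with Many Budgets: A 0.5838-Approximation and Unique Games Hardness of 0.5840

Claude

*Autonomous unpublished manuscript*

**Keywords**: analysis of algorithms, budgeted maximum coverage, group budgets, capacitated parallel machines, hardness of approximation.

## 1 Introduction

An instance of the multi-budgeted maximum coverage (MBMCG) problem has a set $U$ of elements with non-negative weights $w_u$, a set $V$ of jobs, and an arbitrary number of machines. Each job covers an explicitly listed subset of $U$. Job $i$ has length $n_{ij}\in\{1,2,\dots\}\cup\{\infty\}$ on machine $j$, where $\infty$ means that the machine cannot process it. We must choose a set $S_j\subseteq V$ for each machine so that

$$\sum_{i\in S_j}n_{ij}\le T_j\ \text{ for all } j,\qquad \sum_j\sum_{i\in S_j}n_{ij}\le T,$$

for given machine budgets $T_j$ and an overall budget $T$, which may be infinite. The objective is to maximize the weight of the elements covered by $\bigcup_j S_j$.

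With one machine this is the budgeted maximum coverage problem of Khuller, Moss and Naor [12], which Zhang and Ye [19] used for Budgeted MAX-CUT and for scheduling with one capacitated machine. Its best possible performance guarantee is $1-1/e$ unless P = NP [7, 12]. Up to an arbitrarily small loss, the same guarantee is known for several other cases of MBMCG:

- a fixed number of machines (Kulik, Shachnai and Tamir [13]);
- unit lengths (Calinescu, Chekuri, Pál and Vondrák [3]);
- machine-independent lengths and $T=\infty$ (Fairstein, Kulik, Naor, Raz and Shachnai [5]; see [17] for related cluster constraints);
- jobs that cover disjoint sets and $T=\infty$ (Fleischer, Goemans, Mirrokni and Sviridenko [8]).

When each job has just one eligible machine, MBMCG is the cost version of maximum coverage with group budget constraints, introduced by Chekuri and Kumar [4]. They obtained the guarantee $1/12$, and Farbstein and Levin [6] raised it to $1/5$. We know of no earlier hardness bound below $1-1/e$.

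The cases above suggest that $1-1/e$ should be attainable in general. We show that, under the Unique Games Conjecture, it is not, and we locate the approximation threshold to within $10^{-4}$. Throughout the paper,

$$\alpha=1-\frac1e,\qquad c=2-\frac1\alpha-\ln\alpha=0.876698\ldots,$$

and $r=0.64503\ldots$ is the unique root of $r=\frac1e-\alpha\ln r$.

**Theorem 1** *For every fixed $\epsilon>0$, MBMCG has a randomized polynomial-time algorithm that always returns a feasible solution and has expected performance guarantee $1-e^{-c}-\epsilon$. Here $1-e^{-c}=0.58384\ldots$.*

**Theorem 2** *Assume the Unique Games Conjecture. For every $\epsilon>0$, it is NP-hard to approximate MBMCG within $1-r^2+\epsilon$, where $1-r^2=0.58393\ldots$. This holds even if $T=\infty$, each job has one eligible machine, all machines have the same budget $k$, and every job has length $1$ or $k$.*

A proof of the conjecture has been announced in [16]. With that result, Theorem 2 is an unconditional NP-hardness statement. Since coverage functions are monotone and submodular, the bound also applies to monotone submodular maximization under arbitrarily many disjoint knapsack constraints.

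Both theorems concern the same obstacle. A machine may have to choose between one long job and many short ones. If it chooses at random, the short jobs appear and disappear together, and this correlation wastes coverage. Our algorithm limits the waste by pooling the short jobs from the different choices. Our reduction shows that almost all of the remaining waste is unavoidable.

As an application, consider Budgeted MAX-CUT in which the chosen nodes must fit on any number of unrelated capacitated machines. The splitting argument of [19, Lemma 1] only needs subsets of feasible sets to be feasible. It therefore turns Theorem 1 into a randomized $0.2919$-approximation algorithm for that problem. We make no optimality claim for this ratio.

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorem 2.

## 2 Approximation Algorithm for MBMCG

Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer, and let $K=3/\epsilon$. Our relaxation combines the coverage program of Ageev and Sviridenko [1] with a disjunction over the longest jobs of each machine, in the spirit of Bienstock [2].

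Consider one machine $j$. For a vector $x$ indexed by its eligible jobs, write

$$n(x)=\sum_i n_{ij}x_i,\qquad x(u)=\sum_{i\text{ covers }u}x_i.$$

We identify sets of jobs with their incidence vectors.

A *head* is a set $H$ of at most $K$ jobs with $n(H)\le T_j$. If $|H|=K$, its *tail jobs* are the jobs outside $H$ that are no longer than the shortest job of $H$. A smaller head has no tail jobs.

A *plan* for the machine is a probability distribution $\lambda$ on heads, together with a vector $x_H$ for each head. The entries of $x_H$ lie in $[0,1]$, vanish outside the tail jobs of $H$, and satisfy $n(H)+n(x_H)\le T_j$. Let $\chi_H(u)$ be $1$ if $H$ covers $u$ and $0$ otherwise, and let

$$a_H(u)=(1-\chi_H(u))\min\{1,x_H(u)\}.$$

With $H$ drawn from $\lambda$, the load and the coverage of the plan are

$$L_j=E[n(H)+n(x_H)],\qquad P_j(u)=E[\chi_H(u)+a_H(u)].$$

The relaxation chooses one plan for each machine so as to

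$$\text{maximize }\ \sum_u w_u\min\Big\{1,\sum_jP_j(u)\Big\}\quad\text{subject to }\ \sum_jL_j\le T.\tag{1}$$

In the variables $\lambda_H$ and $\lambda_Hx_H$, this is a linear program of polynomial size. Every feasible solution of MBMCG gives a solution of (1) with the same value: the head consists of the $K$ longest jobs of $S_j$ (all of them if there are fewer), and $x_H$ lists the others.

Tail jobs will be rounded with the slots of Shmoys and Tardos [18].

**Lemma 1** *Given a vector $y$ with entries in $[0,3]$, one can sample in polynomial time a set $R(y)$ of jobs such that:*

*(a) $n(R(y))$ is at most $n(y)$ plus the largest length in the support of $y$, and $R(0)=\emptyset$;*

*(b) $E[n(R(y))]\le n(y)$;*

*(c) $R(y)$ misses each element $u$ with probability at most $e^{-y(u)}$.*

**Proof.** Order the jobs by nonincreasing length and give them consecutive intervals of widths $y_i$ on the half-line. Cut the half-line into slots of width one. Independently in each slot, pick a uniform point and take the job, if any, whose interval contains it.

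A job taken from one slot is no longer than the average length in the preceding slot, which gives (a). Linearity of expectation gives (b). If slot $t$ covers $u$ with probability $q_t$, then $\sum_tq_t=y(u)$ and $\prod_t(1-q_t)\le e^{-y(u)}$. ■

We round each machine separately. A machine with budget zero receives no job. Otherwise we scale its lengths so that $T_j=1$ and apply the

**Pooling Algorithm**

**Step 1.** Set $b_H=1-n(H)$, $p=E[b_H]$ and $\bar x=E[x_H]$.

If $p\le\frac13$, set $f=1$, $t_H=0$ and $t_0=3$.

Otherwise, set $f=1-p$, $t_H=b_H$ and $t_0=1/p$.

**Step 2.** With probability $1-c$, output $R((t_0-\epsilon)\bar x)$ and stop.

**Step 3.** Draw $H$ from $\lambda$. If $|H|=K$, obtain $H'$ by deleting a uniformly random job of $H$; otherwise let $H'=H$. Using independent samples, output

$$H'\ \cup\ R(fx_H)\ \cup\ R\big(\max\{t_H-\epsilon,0\}\,\bar x\big).$$

**Lemma 2** *The output always has length at most $T_j$, and its expected length is at most $L_j$.*

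**Proof.** Let $\phi=n(\bar x)$. Then $\phi\le p$ and $L_j=1-p+\phi$. Every tail job has length at most $1/K=\epsilon/3$.

In Step 2 we have $\phi\le1/t_0$ and $t_0\le3$. The output has length at most $(t_0-\epsilon)/t_0+\epsilon/3\le1$.

In Step 3, the deleted job pays for the excess of $R(fx_H)$ in Lemma 1(a). So the first two sets have total length at most $1-b_H+fb_H\le1$. The third set is empty unless $p>\frac13$ and $b_H>\epsilon$. In that case its length is at most

$$(b_H-\epsilon)p+\epsilon/3\le pb_H=(1-f)b_H.$$

This proves the first claim.

Since $f+E[t_H]=1$, the expected length in Step 3 is at most $1-p+\phi$. In Step 2 it is at most $t_0\phi$, and $(t_0-1)\phi\le(t_0-1)p\le1-p$. ■

## 3 Analysis of the Pooling Method

Rounding each head with its own tail alone leads to the guarantee $1-e^{-\alpha}\approx0.468$. The next inequality measures what pooling adds.

**Lemma 3** *Let $\chi\in\{0,1\}$ and $a,b\in[0,1]$ be jointly distributed random variables with $\chi a=0$. Write $d=E[\chi]$, $m=E[a]$ and $p=E[b]$. Then*

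$$c\,E\big[(1-\chi)e^{-a}\big]+(1-c)e^{-3m}\le e^{-c(d+m)}.\tag{2}$$

*If $p\ge\frac13$, then also*

$$c\,E\big[(1-\chi)e^{-(1-p)a-bm}\big]+(1-c)e^{-m/p}\le e^{-c(d+m)}.\tag{3}$$

**Proof.** By convexity, the expectation in (2) is at most $1-d-\alpha m$. The function

$$G(m)=e^{-cm}-c(1-\alpha m)-(1-c)e^{-3m}$$

vanishes at zero. It is increasing, because the weighted arithmetic-geometric mean inequality gives

$$c\alpha+3(1-c)e^{-3m}\ge\Big(\frac{c\alpha}{1-c/3}\Big)^{1-c/3}\Big(\frac{9(1-c)}{c}\Big)^{c/3}e^{-cm}\ge0.9\,e^{-cm}>c\,e^{-cm}.$$

So the left side of (2) is at most $e^{-cm}-cd\le e^{-cm}(1-cd)\le e^{-c(d+m)}$.

For (3), put $s=1-p$, $g=e^{-s}$, $\kappa=1-g$ and $v=e^{-m}$. By convexity,

$$(1-\chi)e^{-sa}\le X:=1-\chi-\kappa a,\qquad e^{-bm}\le1-(1-v)b.$$

Since $g(1-\chi)\le X\le1$, we have both $bX\ge b+X-1$ and $bX\ge g(b-\chi)$. Hence the left side of (3) is at most each of

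$$\begin{aligned}
Q_1(d)&=c\,[\,s+v(p-d-\kappa m)\,]+(1-c)e^{-m/p},\\
Q_2(d)&=c\,[\,1-d-\kappa m-g(1-v)(p-d)\,]+(1-c)e^{-m/p}.
\end{aligned}$$

These bounds agree when $d=p-m$. For $d=0$ and $m=p$, their common value is $Q^*=cs+(1-cs)/e$. Let $w=2-1/\alpha-cs$. The definition of $c$ gives $Q^*=\alpha(1-w)$ and $e^{cp}=e^w/\alpha$, so

$$e^{cp}Q^*=e^w(1-w)\le1.\tag{4}$$

This is the inequality that determines $c$. We also note that $\kappa/s$ decreases in $s$. Thus $\kappa\ge\alpha s$ always, and $\kappa\ge cs$ when $s\le\frac14$.

*Case 1: $d+m\le p$.* For fixed $p$, consider on $[0,p]$ the function

$$F(m)=e^{cm}Q_1(0)=cs\,e^{cm}+c\,e^{-(1-c)m}(p-\kappa m)+(1-c)e^{-(1/p-c)m}.$$

It satisfies $F(0)=1$, $F(p)=e^w(1-w)$ and

$$F''(m)\ge c^3s+2c(1-c)e^{-(1-c)}\kappa\ge0.78\,s.$$

Therefore $F(m)\le1-\frac mp(1-F(p))-0.39\,s\,m(p-m)$. Using $c(1-c)\le0.109$ and $d\le p-m$, we get

$$\begin{aligned}
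e^{cm}Q_1(d)&=F(m)-cd\,e^{-(1-c)m}\\
&\le1-cd+\frac mp\Big[(0.109-0.39s)\,p(p-m)-(1-F(p))\Big].
\end{aligned}$$

We claim that the bracket is not positive. If $0.109-0.39s\le0$, this follows from (4). Otherwise $s<0.28$, so $w\ge0.418-0.877s>0$ and $\frac12+\frac w3\ge0.639\,p$. Expanding $1-e^w(1-w)$ in powers of $w$ gives

$$\begin{aligned}
1-F(p)\ \ge\ w^2\Big(\frac12+\frac w3\Big)&\ge p\,(0.111-0.469s+0.49s^2)\\
&\ge p\,(0.109-0.499s+0.39s^2)=(0.109-0.39s)\,p^2.
\end{aligned}$$

The claim follows. Hence $Q_1(d)\le e^{-cm}(1-cd)\le e^{-c(d+m)}$.

*Case 2: $d=0$ and $m\ge p$.* With $t=m-p$, the bound $Q_2(0)$ equals

$$Q(t)=c(s-\kappa t)+\frac{cp}{e}e^{-t}+\frac{1-c}{e}e^{-t/p}.$$

By (4), $Q(0)\le e^{-cp}$. To obtain $Q(t)\le e^{-cm}$, it suffices to show $Q'+cQ\le0$. Let $\beta=(1-c)/e=0.04536\ldots$. Then

$$Q'+cQ=c(cs-\kappa)-c^2\kappa t-\beta\big[cp\,e^{-t}+(1/p-c)e^{-t/p}\big].$$

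For $s\le\frac14$, no term is positive. In the remaining range $\frac13\le p\le\frac34$, the inequality $e^{-x}\ge1-x$ gives

$$Q'+cQ\le\Big[c(cs-\kappa)-\beta\Big(cp+\frac1p-c\Big)\Big]+t\Big[\beta\Big(cp+\frac1{p^2}-\frac cp\Big)-c^2\kappa\Big].$$

The second bracket is convex in $p$. It is below $-0.07$ at $p=\frac13$ and below $-0.11$ at $p=\frac34$, so it is negative throughout.

In the first bracket, $c(cs-\kappa)$ is convex in $p$, negative at $p=\frac34$, and at most $0.08582$ at $p=\frac13$. It is therefore at most $0.206(\frac34-p)$. So the first bracket is at most

$$0.195-0.245\,p-\frac{0.045}{p}\le0.195-2\sqrt{0.245\cdot0.045}<0.$$

*Case 3: $d\ge d_0:=\max\{p-m,0\}$.* Cases 1 and 2 show that $Q_2(d_0)\le e^{-c(d_0+m)}$. Also $Q_2(d_0)>0$ and

$$Q_2(d)=Q_2(d_0)-c(\kappa+gv)(d-d_0).$$

It suffices to prove $Q_2(d_0)\le\kappa+gv$, since then

$$Q_2(d)\le Q_2(d_0)\big(1-c(d-d_0)\big)\le e^{-c(d+m)}.$$

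If $s\ge\frac14$, then $g\le c$, and $\kappa+gv\ge v^g\ge e^{-cm}\ge Q_2(d_0)$.

If $s\le\frac14$, then $cs\le\kappa$. Moreover, $e^s\le1+2s$ implies $1-c\le g(1-cp)$. Hence

$$Q_2(d_0)\le c(s+pgv)+(1-c)v\le\kappa+gv.$$

Cases 1 and 3 together cover all possibilities. ■

**Lemma 4** *On machine $j$, the Pooling Algorithm misses an element $u$ with probability at most $e^{-(c-\epsilon)P_j(u)}$.*

**Proof.** Apply Lemma 3 to $\chi_H(u)$, $a_H(u)$ and $b_H$. Then $P_j(u)=d+m\le1$ and $\bar x(u)\ge m$.

By Lemma 1(c), Step 2 misses $u$ with probability at most $e^{\epsilon m}e^{-t_0m}$. In Step 3, the miss probability given $H$ is at most $1/K$ if $H$ covers $u$. Otherwise it is at most $e^{\epsilon m}e^{-fa_H(u)-t_Hm}$.

Use (2) when $p\le\frac13$ and (3) when $p>\frac13$. Since $e^c<3$, the total miss probability is at most

$$e^{\epsilon m}e^{-c(d+m)}+\frac{\epsilon d}{3}\le e^{-c(d+m)}(e^{\epsilon m}+\epsilon d)\le e^{-(c-\epsilon)(d+m)}.\qquad■$$

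**Proof of Theorem 1.** Solve (1) and round the machines independently to obtain sets $S_j$. Let $C_u$ be the event that they cover $u$. By Lemma 4 and concavity,

$$\Pr[C_u]\ge1-e^{-(c-\epsilon)\sum_jP_j(u)}\ge\big(1-e^{-(c-\epsilon)}\big)\min\Big\{1,\sum_jP_j(u)\Big\}.\tag{5}$$

With Lemma 2, this settles the case $T=\infty$.

For finite $T$ we add an enumeration. Let $K'=4/\epsilon^3$, and add unusable machines if there are fewer than $K'$. In a fixed optimal solution, call the $K'$ most loaded machines *heavy* and the others *light*. Let $\Lambda$ be the least heavy load rounded up to a power of two, or $0$ if that load is zero. There are polynomially many possibilities for the heavy machines, their heads and $\Lambda$. We try them all and keep the best result, so it suffices to analyze the correct guess.

In (1), replace each light budget $T_j$ by $\min\{T_j,\Lambda\}$. For each heavy machine, fix its head and require $L_j\ge\Lambda/2$. The optimal solution remains feasible. After solving the program, lower the budget of each heavy machine to $L_j$. Its plan stays valid because it uses only one head. Now round all machines independently, so that (5) holds.

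Next, empty a uniformly random set of $\epsilon K'$ heavy machines, and empty each light machine independently with probability $\epsilon$. Let $O$ be the event that the remaining total load exceeds $T$. If $O$ occurs, return the empty solution.

We claim that $\Pr[O\mid S_j]\le\epsilon/4$ for every $j$. Let $\mu$ be the sum of the planned loads of the light machines. The remaining heavy load is at most $T-\mu-2\Lambda/\epsilon^2$, so $O$ is impossible if $\Lambda=0$. Otherwise, $O$ forces the light machines other than $j$ to carry more than $\mu+\Lambda/\epsilon^2$. Their load is independent of $S_j$. By Lemma 2, its mean is at most $(1-\epsilon)\mu$ and its variance is at most $\Lambda\mu$. Chebyshev's inequality gives

$$\Pr[O\mid S_j]\le\frac{\Lambda\mu}{(\epsilon\mu+\Lambda/\epsilon^2)^2}\le\frac\epsilon4.$$

Let $\sigma_u=\sum_j\Pr[S_j\text{ covers }u]$. Independence gives $\Pr[C_u]\ge\alpha\min\{1,\sigma_u\}$. The claim and a union bound then give

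$$\Pr[O\cap C_u]\le\frac\epsilon4\min\{1,\sigma_u\}\le\epsilon\Pr[C_u].$$

Every machine is emptied with probability $\epsilon$, independently of the sets $S_j$. So the returned solution covers $u$ with probability at least $(1-2\epsilon)\Pr[C_u]$. Summing (5) with weights $w_u$ and rescaling $\epsilon$ proves the theorem. ■

## 4 Hardness of Approximation for MBMCG

We use three standard ingredients.

**Unique games.** An instance is a bipartite graph on $A\cup B$ in which all vertices of $A$ have the same degree. Each edge $ab$ has a permutation $\pi_{ab}$ of $[R]=\{1,\dots,R\}$. A labeling $\ell$ satisfies $ab$ if $\pi_{ab}(\ell(b))=\ell(a)$. The Unique Games Conjecture [9, 11] states that for each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases: some labeling satisfies a $1-\eta$ fraction of the edges (YES), or none satisfies more than an $\eta$ fraction (NO).

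**Feige's theorem** [7]. For each $\gamma>0$, given a family $\mathcal F$ of subsets of a set $Y$ and an integer $k$, it is NP-hard to distinguish the following cases: some $k$ sets cover $Y$ (YES), or any $k$ sets cover at most an $\alpha+\gamma$ fraction of $Y$ (NO).

**Hypercontractivity** [15, Chapter 9]. For functions on the uniform cube $\{0,1\}^R$, let $N_\theta$ be the noise operator, which multiplies Fourier coefficients of degree $d$ by $\theta^d$. For $0<\theta\le1$,

$$\|N_\theta f\|_2\le\|f\|_{1+\theta^2},\qquad\|N_\theta f\|_{1+\theta^{-2}}\le\|f\|_2.$$

The reduction follows the long-code framework of Khot, Kindler, Mossel and O'Donnell [10]. Elements of a first type reward two machines for making opposite choices between long and short jobs. These alone would let an algorithm correlate the choices by semidefinite programming. Elements of a second type, a local variant of Feige's partition systems, make such correlation unprofitable. Their use of many noisy copies of one point is related to the vertex expansion test of Louis, Raghavendra and Vempala [14].

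Fix a small $\gamma\le\frac14$ with $1/\gamma$ an integer, and put $D=\gamma^{-3}$ and $\rho=1-2\gamma$. We choose $\eta$ last. Apply both gap reductions to the same formula, so that the two instances are both YES or both NO.

**Machines and jobs.** For each $b\in B$ and $z\in\{0,1\}^R$, there is a machine $(b,z)$ of budget $k$. It has its own *short* job of length $1$ for each set in $\mathcal F$, and its own *long* job of length $k$ for each label $l$ with $z_l=0$. Thus it can hold either one long job or at most $k$ short jobs.

A *probe* of $(a,z)$, where $a\in A$, draws a uniform neighbor $b$ of $a$. It also draws $z'$ by flipping each bit of $z$ independently with probability $\gamma$. The probe points to the machine $(b,z'\circ\pi_{ab})$, where $(z'\circ\pi)_l=z'_{\pi(l)}$. It *sees* the long job $l$ of that machine as the label $\pi_{ab}(l)$. The labels that it sees are exactly the zeros of $z'$.

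**Elements.** The elements are the outcomes of two experiments. Both start with uniform $a\in A$ and $z\in\{0,1\}^R$.

*Type I.* Make independent probes of $(a,z)$ and $(a,\bar z)$, where $\bar z$ is the complement of $z$. Draw independent uniform $y_1,y_2\in Y$. For $t=1,2$, the element is covered by those short jobs of the $t$th probed machine whose sets contain $y_t$.

*Type II.* Make $D$ independent probes of $(a,z)$, with strings $z^1,\dots,z^D$. Independently for each label $l$, choose $\tau(l)$ uniformly from $\{t:z^t_l=0\}$, if this set is nonempty. For each such $l$, the element is covered by the long job that probe $\tau(l)$ sees as $l$.

The weight of an element is its probability multiplied by $r/(r+\alpha)$ for Type I and by $\alpha/(r+\alpha)$ for Type II. The total weight is one. For fixed $\gamma$ and $R$, the construction takes polynomial time.

**Lemma 5** *In the YES case, some feasible solution covers weight at least $1-2\gamma-D\eta$.*

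**Proof.** Let $\ell$ be a good labeling. Machine $(b,z)$ takes the long job $\ell(b)$ if $z_{\ell(b)}=0$. Otherwise it takes $k$ short jobs whose sets cover $Y$.

Except with probability $D\eta$, all edges used in an experiment are satisfied. Then, in Type I, one of the two machines holds short jobs unless bit $\ell(a)$ was flipped in a probe. Such a flip has probability at most $2\gamma$. In Type II, the element is covered whenever $\tau(\ell(a))$ is defined. This fails with probability at most $(1-\gamma)^D\le\gamma$. ■

From now on we consider the NO case and fix any feasible solution. A probe *returns* $l$ if its machine holds the long job that it sees as $l$. Let $h_a(z)$ be the probability that a probe of $(a,z)$ returns some label, and let

$$\Delta_a(z)=\max_l|h_a(z)-h_a(z^{\oplus l})|,$$

where $z^{\oplus l}$ is $z$ with bit $l$ flipped. Below, $o(1)$ tends to zero with $\eta$ for fixed $\gamma$, uniformly in $R$, the instance and the solution.

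**Lemma 6** *(a) $E_{a,z}[\Delta_a(z)]=o(1)$.*

*(b) For uniform $(a,z)$, two independent probes of $(a,z)$ return the same label with probability $o(1)$.*

**Proof.** (a) Let $f_b(z)$ indicate that machine $(b,z)$ holds a long job, and let $f_a(z)=E_b[f_b(z\circ\pi_{ab})]$, averaging over the neighbors of $a$. Put $g_b=N_{\sqrt\rho}f_b$ and $g_a=N_{\sqrt\rho}f_a$, so that $h_a=N_{\sqrt\rho}\,g_a$.

Write $I_l(g)=\frac14E_z[(g(z)-g(z^{\oplus l}))^2]$. By Parseval's identity, each of the functions $g_a,g_b$ satisfies

$$\sum_lI_l(g)\le\max_{d\ge1}d\rho^d\le C:=\frac1{1-\rho}.$$

Give $a$ a label that attains $I^*_a=\max_lI_l(g_a)$. Give $b$ a random label, equal to each $l$ with probability at least $I_l(g_b)/C$. By convexity, $I_l(g_a)\le E_b[I_{\pi_{ab}^{-1}(l)}(g_b)]$. So this labeling satisfies an expected fraction of at least $E_a[I_a^*]/C$ of the edges, and $E_a[I_a^*]\le C\eta$.

Let $q=1+1/\rho\in(2,3]$. Hypercontractivity, applied to each difference $g_a(z)-g_a(z^{\oplus l})$, gives

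$$E_z\big[(\Delta_a(z)/2)^q\big]\le\sum_lI_l(g_a)^{q/2}\le C\,(I_a^*)^{q/2-1}.$$

Averaging over $a$ and using Jensen's inequality proves (a).

(b) Let $f_{a,l}(z)$ be the fraction of neighbors $b$ for which machine $(b,z\circ\pi_{ab})$ holds the long job $\pi_{ab}^{-1}(l)$. Let $\nu_{a,l}=E_z[f_{a,l}(z)]$, so that $\sum_l\nu_{a,l}\le1$.

Give $a$ a label maximizing $\nu_{a,l}$. Give $b$ the label of the long job on a uniformly random machine $(b,z)$, or any label if there is no such job. This labeling shows that $E_a[\max_l\nu_{a,l}]\le\eta$.

Put $\delta=(1-\rho^2)/(1+\rho^2)\in(0,1)$. Since $0\le f_{a,l}\le1$, hypercontractivity bounds the probability in (b) by

$$E_a\sum_l\|N_\rho f_{a,l}\|_2^2\le E_a\sum_l\nu_{a,l}^{1+\delta}\le E_a\big[\max_l\nu_{a,l}^{\delta}\big]\le\eta^\delta.\qquad■$$

**Lemma 7** *A random Type II element is missed with probability at least $E_{a,z}[e^{-2h_a(z)}]-\gamma-o(1)$.*

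**Proof.** Fix $(a,z)$. Let $\omega_l(z)\in\{\gamma,1-\gamma\}$ be the probability that a probe has $z'_l=0$, and define

$$\mu_a(z)=\sum_l\frac{\Pr[\text{a probe of }(a,z)\text{ returns }l]}{\omega_l(z)}.$$

If probe $t$ returns $l$, let $Z_t=|\{t':z^{t'}_l=0\}|$ and $\xi_t=1/Z_t$. If it returns nothing, let $\xi_t=0$. When the returned labels are distinct, the miss probability over the choice of $\tau$ is

$$\prod_t(1-\xi_t)\ge e^{-\sum_t\xi_t}-\frac12\sum_t\xi_t^2.$$

Given that probe $t$ returns $l$, the variable $Z_t-1$ is binomial with parameters $D-1$ and $\omega=\omega_l(z)$. Consequently

$$E\Big[\frac1{Z_t}\Big]\le\frac1{D\omega},\qquad E\Big[\frac1{Z_t^2}\Big]\le E\Big[\frac2{Z_t(Z_t+1)}\Big]\le\frac2{D^2\omega^2}.$$

Thus $E[\sum_t\xi_t]\le\mu_a(z)$ and $E[\frac12\sum_t\xi_t^2]\le\gamma$. By Lemma 6(b), the returned labels are distinct with overall probability $1-o(1)$. Jensen's inequality now bounds the overall miss probability below by $E_{a,z}[e^{-\mu_a(z)}]-\gamma-o(1)$.

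It remains to compare $\mu_a$ with $2h_a$. Fix $a$, let $z$ be uniform, and condition on a probe $(b,z')$ that returns $l$. Then $z'_l=0$, the bits of $z$ are independent, and bit $l$ takes each of its two values with the corresponding probability $\omega_l(z)$. So for any function $\varphi$,

$$E\big[\varphi(z)/\omega_l(z)\mid b,z'\big]=E\big[\varphi(z)+\varphi(z^{\oplus l})\mid b,z'\big].$$

Averaging over the probe yields

$$E_z\big[\varphi(z)(\mu_a(z)-2h_a(z))\big]\le E_z\big[\max_l|\varphi(z^{\oplus l})-\varphi(z)|\big].$$

For $\varphi=e^{-2h_a}$, the right side is at most $2E_z[\Delta_a(z)]$. Convexity gives $e^{-\mu_a}\ge\varphi-\varphi\cdot(\mu_a-2h_a)$, and Lemma 6(a) finishes the proof. ■

**Proof of Theorem 2.** Consider Type I in the NO case. A machine that holds a long job misses its point $y_t$ with probability one. Any other machine misses it with probability at least $1/e-\gamma$. So a random Type I element is missed with probability at least

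$$E_{a,z}\Big[\Big(\frac1e+\alpha h_a(z)\Big)\Big(\frac1e+\alpha h_a(\bar z)\Big)\Big]-2\gamma.$$

Put $x=h_a(z)+\ln r$ and $y=h_a(\bar z)+\ln r$. By the definition of $r$, the two factors are $r+\alpha x$ and $r+\alpha y$. Since $z$ and $\bar z$ have the same distribution, Lemma 7 shows that the uncovered weight is at least $E_{a,z}[M(x,y)]-2\gamma-o(1)$, where

$$M(x,y)=\frac{r}{r+\alpha}(r+\alpha x)(r+\alpha y)+\frac{\alpha r^2}{r+\alpha}\cdot\frac{e^{-2x}+e^{-2y}}2.$$

Both $x$ and $y$ are at most one, so $e^{-2x}\ge(1-x)^2$ and $e^{-2y}\ge(1-y)^2$. After this substitution the linear terms cancel. As $r>\alpha$,

$$M(x,y)\ge r^2+\frac{\alpha r}{r+\alpha}\Big(\alpha xy+r\,\frac{x^2+y^2}2\Big)\ge r^2.$$

Every feasible solution therefore covers weight at most $1-r^2+2\gamma+o(1)$. Comparing with Lemma 5, and choosing first $\gamma$ and then $\eta$ small enough, proves the theorem. ■

Two questions remain open. We have not determined the exact threshold inside the interval $[1-e^{-c},\,1-r^2]$. Also, the relaxation (1) needs the set system explicitly, so Theorem 1 does not cover general monotone submodular objectives given by a value oracle.
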